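\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\bN}{\mathbf N}

\begin{document}

\title[Joint local central limit theorem for the elliptic GinOE]{A joint local central limit theorem for real eigenvalue counts of elliptic GinOE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forrester proved a local central limit theorem for the total number of real eigenvalues in the elliptic Ginibre orthogonal ensemble, for even size $N$ and with the parameter $\tau$ either fixed or equal to $1-\alpha^2/N$. We treat the joint law of the numbers of real eigenvalues in $d$ disjoint Borel sets, for every $N$ and every $\tau\in(-1,1]$. If the least eigenvalue $\lambda$ of their covariance matrix is positive, the normalised probabilities equal a Gaussian density times a parity factor, with error at most $C_d\lambda^{-1/2}$. For $\tau\in[0,1]$ and intervals in the bulk of the spectrum, we show that $\lambda$ diverges and the parity factor tends to one, uniformly in $\tau$, as soon as the intervals are long compared with the mean spacing. The case $\tau=1$ gives the local central limit theorem for the bulk GOE expected by Forrester and Lebowitz.
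\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a real non-symmetric random matrix consists of complex conjugate pairs and a random number of points on the real axis. A basic example is the elliptic Ginibre orthogonal ensemble (GinOE),
\[
X=\frac{\sqrt{1+\tau}}2\,(G+G^T)+\frac{\sqrt{1-\tau}}2\,(G-G^T),\qquad -1<\tau\le1,
\]
where $G$ is $N\times N$ with independent standard real Gaussian entries. It is the GinOE at $\tau=0$ and the Gaussian orthogonal ensemble (GOE) at $\tau=1$. For a Borel set $B\subset\R$, let $N_B$ be the number of eigenvalues of $X$ in $B$.

Take $N$ even. For fixed $\tau\in[0,1)$ it is known \cite{FN08,BKLL} that
\begin{equation}\label{mv}
\E N_\R\sim\sqrt{\frac{2N}\pi\,\frac{1+\tau}{1-\tau}},\qquad
\sigma^2(N_\R)\sim(2-\sqrt2)\,\E N_\R .
\end{equation}
For $\tau=1-\alpha^2/N$ with $\alpha>0$ fixed, both quantities are of order $N$ \cite{BKLL}. In these two regimes Byun, Molag and Simm \cite{BMS} proved a central limit theorem (CLT) for $N_\R$. Forrester \cite[Th.~1.1]{Fo} then obtained the local central limit theorem (LCLT)
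\begin{equation}\label{Flclt}
\lim_{N\to\infty}\ \sup_{k\ \rm even}\Big|\sigma(N_\R)\Pr(N_\R=k)-\frac2{\sqrt{2\pi}}\,e^{-(k-\E N_\R)^2/2\sigma^2(N_\R)}\Big|=0 .
\end{equation}
(We have inserted the lattice span $2$, which the display in \cite{Fo} omits.) Subsequent work has described the tails of $N_\R$ \cite{ABL,BJLS}. For the real eigenvalues in part of the line, CLTs are available at $\tau=0$ \cite{FS,BL}. We know of no corresponding LCLT. Even for one interval in the bulk of the GOE, Forrester and Lebowitz \cite{FL} could treat only sums of two consecutive probabilities, and they left the LCLT open.

Our aim is to extend \eqref{Flclt} to the joint law of the counts in several sets. Let $B_1,\dots,B_d\subset\R$ be disjoint Borel sets and put $\bN=(N_{B_1},\dots,N_{B_d})$. Write $\mathbf m$ for its mean, $\Sigma$ for its covariance matrix, and $\lambda$ for the least eigenvalue of $\Sigma$. For $k\in\mathbb Z^d$ set
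\[
\gamma(k)=(2\pi)^{-d/2}e^{-\frac12(k-\mathbf m)^T\Sigma^{-1}(k-\mathbf m)},\qquad
\varpi(k)=2^d\Pr(\bN\equiv k \bmod 2).
\]

\begin{theorem}\label{T1}
There is a constant $C_d$, depending only on $d$, such that for all $N\ge1$, all $\tau\in(-1,1]$ and all disjoint Borel sets $B_1,\dots,B_d$ with $\lambda>0$,
\begin{equation}\label{main}
\sup_{k\in\mathbb Z^d}\Big|\sqrt{\det\Sigma}\,\Pr(\bN=k)-\varpi(k)\gamma(k)\Big|\le\frac{C_d}{\sqrt\lambda}.
\end{equation}
\end{theorem}

For $d=1$ and $B_1=\R$, the factor $\varpi(k)$ is $2$ if $k\equiv N \bmod 2$ and $0$ otherwise. So \eqref{main} contains \eqref{Flclt}, together with the rate quoted in \cite[\S4]{Fo}. It also gives the analogue for odd $N$, since by \eqref{odd} below the variance then differs by $O(1)$ from the variance at size $N+1$.

Our second theorem controls $\lambda$ and $\varpi$ for intervals in the bulk. Put
\[
\Lambda_\delta=\{x:|x|\le(1-\delta)(1+\tau)\sqrt N\},\qquad
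\ell=\sqrt{1-\tau+1/N},\qquad \kappa=(1-\tau)/\ell^2\in[0,1).
\]
The mean spacing of the real eigenvalues in $\Lambda_\delta$ is of order $\ell$.

\begin{theorem}\label{T2}
Fix $d\ge1$ and $\delta\in(0,1)$. There are $c,C,L_0>0$, depending only on $d$ and $\delta$, with the following property. Let $N\ge1$ and $\tau\in[0,1]$, and let $B_1,\dots,B_d\subset\Lambda_\delta$ be disjoint intervals with $L:=\min_j|B_j|/\ell\ge L_0$. Then
\begin{equation}\label{two}
\lambda\ge c\,(\log L+\kappa L),\qquad \sup_k|\varpi(k)-1|\le CL^{-1/2},
\end{equation}
and
\begin{equation}\label{plain}
\sup_{k\in\mathbb Z^d}\Big|\sqrt{\det\Sigma}\,\Pr(\bN=k)-\gamma(k)\Big|\le\frac{C}{\sqrt{\log L+\kappa L}}.
\end{equation}
\end{theorem}

Thus the joint LCLT holds in the bulk on every scale above the mean spacing, however $\tau\in[0,1]$ depends on $N$. The intervals may be adjacent, and their lengths may be of different orders.

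\section{Earlier LCLTs from the location of zeros, and methodology}

The proofs in \cite{FL,Fo} show that a generating polynomial has only negative real zeros. Its coefficients are then log-concave, and this upgrades a CLT to an LCLT. That route is closed for general $N_B$. Indeed, for $N$ even and $0\le\tau<1$ the zeros of $\E z^{N_\R}$ are non-zero and purely imaginary by \cite{Fo}. So $\E z^{N_B}$ has non-real zeros whenever $B$ covers enough of the line.

We use instead the half-plane property: the absence of zeros when all variables lie in $\HH=\{\re z>0\}$. Heilmann and Lieb \cite{HL} established this property for monomer-dimer systems. Purbhoo \cite{Pu} established it for polynomials whose coefficients are the non-negative maximal minors of a matrix. We need a Pfaffian counterpart, Lemma \ref{Lpf}. It serves here only as a tool; we prove it in full and claim no priority for it.

Two earlier works draw limit theorems from the half-plane property. Lebowitz, Pittel, Ruelle and Speer \cite{LPRS} obtain LCLTs in one variable under further conditions on the zeros. Michelen and Sahasrabudhe \cite{MS} obtain a multivariate CLT, and we borrow their reflection argument. For a local theorem one must also control the characteristic function near all $2^d$ points of $\{0,\pi\}^d$. This is done in Proposition \ref{Plclt}, and it is the source of the factor $\varpi$.

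Theorem \ref{T2} rests on the correlation kernel of Forrester and Nagao \cite{FN08}. We estimate it by inequalities that hold for all $\tau\in[0,1]$ at once.

\section{The zeros of the generating function and a proof of Theorem \ref{T1}}

We start from the joint eigenvalue law \cite{LS,FN08}. Define measures on $\R$ and on the upper half-plane by
\[
d\mu=e^{-x^2/2(1+\tau)}dx,\qquad
d\nu=2e^{(y^2-x^2)/(1+\tau)}\operatorname{erfc}\Big(\sqrt{\tfrac2{1-\tau^2}}\,y\Big)dx\,dy,
\]
with $\nu=0$ if $\tau=1$. Let $f$ equal $z_j$ on $B_j$ and $1$ elsewhere. Then $\E\prod_jz_j^{N_{B_j}}=Z_N(z)/Z_N(\mathbf 1)$, where
\begin{equation}\label{Z}
Z_N(z)=\sum_{r+2M=N}\frac1{r!\,M!}\int\prod_{i=1}^rf(x_i)\,
\big|\Delta(x_1,\dots,x_r,\zeta_1,\bar\zeta_1,\dots,\zeta_M,\bar\zeta_M)\big|\,d\mu^{r}d\nu^{M}
\end{equation}
and $\Delta$ is the Vandermonde product. Below, $\|\cdot\|$ denotes the maximum norm on $\R^d$, and $[n]=\{1,\dots,n\}$.

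\begin{proposition}\label{Phalf}
For every $N$, the polynomial $Z_N$ has no zeros in $\HH^d$. For $N$ even, the covariance matrices at sizes $N$ and $N-1$, with the same $\tau$ and the same sets, satisfy
\begin{equation}\label{odd}
|\theta^T(\Sigma_N-\Sigma_{N-1})\theta|\le C\|\theta\|^2\qquad(\theta\in\R^d),
\end{equation}
where $C$ is an absolute constant.
\end{proposition}

The proof uses two lemmas.

\begin{lemma}\label{Lsign}
Let $c_S>0$ for all $S\subset[m]$. Let $u,v\in\R^m$ satisfy, for every $S$,
\begin{equation}\label{Gamma}
\sum_{j\notin S}(-1)^{|S\cap[j-1]|}u_jc_{S\cup j}+\sum_{j\in S}(-1)^{|S\cap[j-1]|}v_jc_{S\setminus j}=0 .
\end{equation}
If the partial sums $Q_j=\sum_{i\le j}u_iv_i$ are non-negative and $Q_m=0$, then $u=v=0$.
\end{lemma}

\begin{proof}
View $c$ as an element of $(\R^2)^{\otimes m}$. Then \eqref{Gamma} reads
\[
\sum_j\big(D^{\otimes(j-1)}\otimes Y_j\otimes1^{\otimes(m-j)}\big)c=0,\qquad
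D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Y_j=\begin{pmatrix}0&u_j\\v_j&0\end{pmatrix}.
\]
We use induction on $m$, the case $m=1$ being clear. For $m\ge2$ choose $j\in[m-1]$ with $Q_j$ maximal, so that $u_jv_j\ge0\ge u_{j+1}v_{j+1}$. After an overall change of sign, $u_j,v_j\ge0$. The matrix $Y=Y_j\otimes1+D\otimes Y_{j+1}$ has square $q\cdot1$, where $q=u_jv_j+u_{j+1}v_{j+1}$.

Write $[ab]$ for the coordinate row vectors, and put $r_0=[00]+[11]$ and $r_1=[10]+[01]$. Then
\[
r_0Y=(u_j-v_{j+1})[10]+(v_j+u_{j+1})[01],\qquad
r_1Y=(v_j+v_{j+1})[00]+(u_j-u_{j+1})[11].
\]
Take $r=r_0$ if $u_{j+1}\ge0\ge v_{j+1}$. Otherwise $u_{j+1}\le0\le v_{j+1}$, and we take $r=r_1$. In both cases $rY$ has non-negative entries, and it vanishes only if $Y=0$.

Suppose $Y\ne0$. Let $T$ be the $2\times4$ matrix with rows $r$ and $rY$, the row supported on $00,11$ being placed first. Then $T(D\otimes D)=DT$ and $TY=Y'T$, where $Y'$ has zero diagonal and off-diagonal entries $1$ and $q$. Apply $T$ to the factors $j,j+1$ of $c$. The result satisfies the hypotheses with $m-1$ factors: $Y'$ replaces $Y_j$ and $Y_{j+1}$, and $Q_j$ is omitted from the partial sums. Since $Y'\neq0$, this contradicts the induction hypothesis.

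Hence $Y=0$. The same reduction, with rows $r_0,r_1$ and $Y'=0$, shows that the other $Y_i$ vanish too.
\end{proof}

\begin{lemma}\label{Lpf}
Let $A$ be a real antisymmetric $n\times n$ matrix whose principal Pfaffians $c_S=\Pf A_S$ are non-negative, where $c_\emptyset=1$ and $c_S=0$ for $|S|$ odd. Then $F(z)=\sum_Sc_S\prod_{j\in S}z_j$ has no zeros in $\HH^n$.
\end{lemma}

\begin{proof}
We may take $n\ge2$. By Hurwitz's theorem we may also assume $c_S>0$ for all even $|S|$. To see this, first add $\epsilon\in(0,1)$ to each entry $A_{2j-1,2j}$, keeping antisymmetry. No $c_S$ decreases, and $c_{[k]}$ becomes positive for each even $k$. Then replace $A$ by $TAT^T$ with $T=[\epsilon^{(i-j)^2}]$, all of whose minors are positive. The new Pfaffians are $\sum_R\det T_{S,R}\,c_R>0$, and we recover $A$ as $\epsilon\to0$.

Fix $z_n\in\HH$ and put $m=n-1$. Using homogeneous coordinates, let $z_1,\dots,z_m$ range over the Riemann sphere. We claim that $F$ has no zero on $\mathbb T^m$, where $\mathbb T=i\R\cup\{\infty\}$.

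Consider first any finite zero of $F$. The matrix $E=[z_iz_j\sgn(j-i)]$ has $\Pf E_S=\prod_{j\in S}z_j$. The standard identity $\det(1-AE)=(\sum_S\Pf A_S\Pf E_S)^2$ therefore shows that $\big(\begin{smallmatrix}A&-1\\1&-E\end{smallmatrix}\big)$ is singular. This matrix is antisymmetric of even size, so its kernel has dimension at least two. Choose a non-zero kernel vector $(u,v)$ with $\sum_iz_iv_i=0$, and put $P_j=\sum_{i\le j}z_iv_i$. Then
\begin{equation}\label{sys}
v=Au,\qquad z_jv_j=P_j-P_{j-1},\qquad u_j=-z_j(P_j+P_{j-1}),\qquad P_0=P_n=0 .
\end{equation}
Since $F$ has degree exactly one in each variable, no hyperplane $z_j=\infty$ is a component of its zero set. Every zero is thus a limit of finite zeros. Normalising $(u,P)$ and passing to the limit, we obtain a non-zero solution of \eqref{sys} at every zero. Where $z_j=\infty$, the two middle equations read $v_j=0$ and $P_j=-P_{j-1}$. If $u=0$ then $v=0$ and $P=0$, so in fact $u\ne0$.

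Now let the zero lie on $\mathbb T^m$. For $j\le m$, \eqref{sys} gives $\re(\bar u_jv_j)=|P_j|^2-|P_{j-1}|^2$. It also gives $\bar u_nv_n=|P_m|^2\bar z_n/z_n$. As $A$ is real and antisymmetric,
\[
0=\re\sum_j\bar u_jv_j=|P_m|^2\big(1+\re(\bar z_n/z_n)\big).
\]
Hence $P_m=0$ and $u_n=v_n=0$. Write $P_j=ip_j$. The remaining equations for $(u,v,p)$ have real coefficients, so we may take a real solution with $u\neq0$. It satisfies $\sum_{i\le j}u_iv_i=p_j^2$ for $j\le m$.

In the exterior algebra, $\omega=\sum_{i<j}A_{ij}e_i\wedge e_j$ has $e^\omega=\sum_Sc_Se_S$. Contraction with $u$ gives $\iota_ue^\omega=-v\wedge e^\omega$, which is \eqref{Gamma} on $[n]$. Because $u_n=v_n=0$, the positive numbers $c_S+c_{S\cup n}$, $S\subset[m]$, satisfy \eqref{Gamma} on $[m]$. Lemma \ref{Lsign} gives $u=0$. This contradiction proves the claim.

Finally let $\mathbb D=\HH\cup\mathbb T$. We show by induction on $k$ that $F\ne0$ on $\mathbb D^k\times\mathbb T^{m-k}$. Assume this for some $k<m$, and let the variables other than $z_{k+1}$ range over the connected set $\mathbb D^k\times\mathbb T^{m-k-1}$. Then $F$ has exactly one zero in $z_{k+1}$, and this zero moves continuously and avoids $\mathbb T$. When those variables vanish, the zero is $-1/(c_{\{k+1,n\}}z_n)\notin\mathbb D$. So it never lies in $\mathbb D$.
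\end{proof}

\begin{proof}[Proof of Proposition \ref{Phalf}]
Let $N$ be even. Put $\mathbf p(x)=(1,x,\dots,x^{N-1})$, and define the real bivector $\beta=i\int\mathbf p(\zeta)\wedge\mathbf p(\bar\zeta)\,d\nu$. Identify $\bigwedge^N\R^N$ with $\R$. For $x_1<\dots<x_r$ and $r+2M=N$, the Vandermonde formula gives
\[
\mathcal J(x):=\frac1{M!}\int|\Delta|\,d\nu^M=\mathbf p(x_1)\wedge\dots\wedge\mathbf p(x_r)\wedge\frac{\beta^M}{M!}.
\]
Add a small multiple of a Gaussian measure to $\nu$, so that $\mathcal J(\emptyset)>0$. Then $\beta=\sum_kb_{2k-1}\wedge b_{2k}$ for some real basis $(b_k)$. Let $\Omega$ be the standard symplectic form in that basis. We have
\[
\mathcal J(x)=\mathcal J(\emptyset)\Pf\big[\Omega(\mathbf p(x_i),\mathbf p(x_j))\big]_{i,j=1}^r ,
\]
because both sides are alternating multilinear in the vectors $\mathbf p(x_i)$ and agree on basis vectors. These Pfaffians are therefore non-negative, and they vanish for $r>N$.

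By Lemma \ref{Lpf}, the sum \eqref{Z} is non-zero whenever $f\,d\mu$ is replaced by a finite sum of point masses with weights in $\HH$. Take for these a discretisation of $f\,d\mu$, together with a mass $ta^{1-N}$ at $a>0$, where $t\in\HH$. Refine the discretisation, remove the perturbation of $\nu$, and let $a\to\infty$. By dominated convergence the limit is $Z_N(z)+tZ_{N-1}(z)$. By Hurwitz's theorem it has no zeros in $\HH^{d+1}$. Letting $t\to0$ and $t\to\infty$ shows in the same way that $Z_N$ and $Z_{N-1}$ have none in $\HH^d$.

It also follows that $\re(Z_N/Z_{N-1})\ge0$ on $\HH^d$. Let $\|\theta\|\le1$ and $z_j=e^{w\theta_j}$. Then $\log(Z_N/Z_{N-1})$ is analytic for $|w|<1$, with imaginary part bounded by $\pi/2$. Its second derivative at $w=0$ is thus bounded by an absolute constant. This is \eqref{odd}.
\end{proof}

Theorem \ref{T1} follows from Proposition \ref{Phalf} and the next result.

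\begin{proposition}\label{Plclt}
The bound \eqref{main} holds for every bounded random vector $\bN\in\mathbb Z_{\ge0}^d$ with $\lambda>0$ whose generating polynomial $F$ has no zeros in $\HH^d$.
\end{proposition}

\begin{proof}
Put $q(\theta)=\theta^T\Sigma\theta$ and $\chi(\zeta)=\E e^{\zeta\cdot\bN}$. For $T\subset[d]$ put
\[
\chi_T(\zeta)=\E\big[(-1)^{\sum_{j\in T}\bN_j}e^{\zeta\cdot\bN}\big],\qquad\eta_T=\chi_T(0).
\]
With $k_T=\sum_{j\in T}k_j$, Fourier inversion gives
\begin{equation}\label{inv}
\Pr(\bN=k)=\sum_T\frac{(-1)^{k_T}}{(2\pi)^d}\int_{\|\theta\|\le\pi/2}\chi_T(i\theta)e^{-ik\cdot\theta}d\theta,
\qquad \varpi(k)=\sum_T(-1)^{k_T}\eta_T .
\end{equation}

\emph{Step 1: the term $T=\emptyset$.} Let $\|\theta\|\le\pi/2$. The function $\psi(w)=\chi(w\theta)$ has no zeros for $|\im w|<1$. Following the reflection idea of \cite{MS}, consider $\psi(w-2ib)/\psi(w)$ on the strip $0\le\im w\le b$, where $0<b<1$. Its modulus is at most $1$ on the lower edge, equals $1$ on the upper edge, and tends to $1$ at both ends. So it is at most $1$ throughout. It follows that $|\psi(x+it)|$ is non-increasing in $t\in[0,1]$ for each real $x$.

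Hence $\psi'/\psi=\sum_na_nw^n$ has non-negative imaginary part on the upper half of the unit disc. The $a_n$ are real, with $a_0=\theta\cdot\mathbf m$ and $a_1=q(\theta)$. For $\rho<1$,
\[
a_n\rho^n=\frac2\pi\int_0^\pi\im\frac{\psi'}{\psi}(\rho e^{i\alpha})\sin n\alpha\,d\alpha\qquad(n\ge1).
\]
Since $|\sin n\alpha|\le n\sin\alpha$, we get the classical bound $|a_n|\le na_1$ for typically real functions. Suppose $r=2\|\theta\|/\pi\in(0,1)$. Applying the bound to $\theta/r$ and evaluating at $w=ir$ gives
\begin{equation}\label{cum}
\big|\log\chi(i\theta)-i\theta\cdot\mathbf m+\tfrac12q(\theta)\big|\le q(\theta)\frac r{1-r}.
\end{equation}
For $r\le1/5$ the right side is at most $q(\theta)/4$. The monotonicity above then gives
\begin{equation}\label{decay}
|\chi(i\theta)|\le|\chi(i\theta/5)|\le e^{-q(\theta)/100}\qquad(\|\theta\|\le\pi/2).
\end{equation}

\emph{Step 2: comparison of $\chi_T$ with $\chi$.} Let $z\in\HH^d$, and write its $T$-coordinates as $x+iy$. The polynomial $w\mapsto F(wx+iy,z_{T^c})$ has all its zeros in $\re w\le0$. Its modulus at $-1$ is therefore at most its modulus at $1$. Let $\zeta^*$ be $\zeta$ with the coordinates in $T$ conjugated. By continuity we obtain
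\begin{equation}\label{flip}
|\chi_T(\zeta)|\le|\chi(\zeta^*)|\qquad(\|\im\zeta\|\le\pi/2).
\end{equation}
The ratio $h=\chi_T/\chi$ is analytic for $\|\im\zeta\|<\pi/2$. By \eqref{flip}, $|h(\zeta)|\le1$ if either $\zeta_T$ or $\zeta_{T^c}$ is real.

We extend this bound by the method of Bernstein's cross theorem. Let $x,y\in\R^d$ with $\|y\|\le1/2$. On the strip $0\le\im w\le\pi/2$ define
\[
\zeta_T(w)=x_T+y_T\frac{\tanh(w/2)}{\tan(\pi/8)},\qquad
\zeta_{T^c}(w)=x_{T^c}-y_{T^c}\frac{\tanh(w/2-i\pi/4)}{\tan(\pi/8)} .
\]
Both hyperbolic tangents have modulus at most $1$, and $1/(2\tan\frac\pi8)<\pi/2$. So $h(\zeta(w))$ is bounded and analytic on the strip. On each edge one of the two blocks is real, and $\zeta(i\pi/4)=x+iy$. The maximum principle gives $|h(x+iy)|\le1$. By the Schwarz lemma,
\begin{equation}\label{lip}
|h(i\theta)-\eta_T|\le4\|\theta\|\qquad(\|\theta\|\le1/2).
\end{equation}

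\emph{Step 3: integration.} Let $\theta'$ be $\theta$ with the signs of the coordinates in $T$ reversed. For all $\theta\in\R^d$,
\[
\Big|\mathbf 1_{\|\theta\|\le\pi/2}\,\chi_T(i\theta)-\eta_Te^{i\theta\cdot\mathbf m-q(\theta)/2}\Big|
\le C\|\theta\|\big(e^{-q(\theta)/100}+e^{-q(\theta')/100}\big).
\]
For $\|\theta\|\le\pi/10$ this follows from \eqref{cum} and \eqref{lip}. For larger $\theta$ it follows from \eqref{decay} and \eqref{flip}. The integral of the right side over $\R^d$ is at most $C_d(\lambda\det\Sigma)^{-1/2}$. Substituting in \eqref{inv} and evaluating the Gaussian integral gives \eqref{main}.
\end{proof}

\section{Estimates of the kernel and a proof of Theorem \ref{T2}}

In this section $\tau\in[0,1]$ and $s=1-\tau^2$, and constants depend only on $d$ and $\delta$. Since $L_0\le L\le4\sqrt N/\ell\le4N$, we may assume that $N$ is large. We take $N$ even until the end of the section.

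\subsection{The kernel}
Let $C_k(x)=\E(x+i\sqrt\tau\,\xi)^k$, with $\xi$ standard normal, be the scaled monic Hermite polynomials. Put
\[
\phi_k(x)=\frac{e^{-x^2/2(1+\tau)}C_k(x)}{(\sqrt{2\pi}\,k!)^{1/2}},\qquad
\Phi_k(x)=\int_0^x\phi_k\quad(k\text{ even}).
\]
The Hermite recurrences become
\begin{equation}\label{rec}
x\phi_k=\sqrt{k+1}\,\phi_{k+1}+\tau\sqrt k\,\phi_{k-1},\qquad
(1+\tau)\phi_k'=\sqrt k\,\phi_{k-1}-\sqrt{k+1}\,\phi_{k+1}.
\end{equation}
For $0<t<1$, Mehler's formula gives
\begin{equation}\label{mehler}
\sum_{k\ge0}t^k\phi_k(x)^2=\frac1{\sqrt{2\pi(1-\tau^2t^2)}}\exp\Big(-\frac{(1-t)x^2}{(1+\tau)(1+\tau t)}\Big).
\end{equation}
For $\tau<1$ it also gives $\sum_k\phi_k(x)\phi_k(y)=(2\pi s)^{-1/2}e^{-(x-y)^2/2s}$. Hence, for a real Schwartz function $g$ with unitary Fourier transform $\hat g$,
\begin{equation}\label{bessel}
\sum_k\langle g,\phi_k\rangle^2\le\int e^{-sp^2/2}|\hat g(p)|^2dp\le\|g\|_2^2 .
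\end{equation}
At $\tau=1$ this is Bessel's inequality.

We use two known facts \cite{FN08,Si,BS}. For the first, set $e_k=\phi_k$ and $e_{k+1}=-\phi_k'/2$ for even $k$. These are the weighted skew-orthonormal polynomials. Let $\mathbb J$ be block diagonal with blocks $\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)$. Then, for bounded $f$ and with the product taken over the real eigenvalues,
\begin{equation}\label{pf}
\E\prod f(x_i)=\Pf\Big[\mathbb J_{jk}+\iint\sgn(t'-t)\big(f(t)f(t')-1\big)e_j(t)e_k(t')\,dt\,dt'\Big]_{j,k=0}^{N-1}.
\end{equation}
For the second, let $\sum'$ denote the sum over even $k\le N-2$, and put
\begin{align*}
S(x,y)&=\textstyle\sum'\big(\phi_k(x)\phi_k(y)-\phi_k'(x)\Phi_k(y)\big),\\
I(x,y)&=\textstyle\sum'\big(\Phi_k(x)\phi_k(y)-\phi_k(x)\Phi_k(y)\big)-\frac12\sgn(x-y).
\end{align*}
The real eigenvalues have density $S(x,x)$ and truncated two-point function
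\begin{equation}\label{rho}
\rho^T(x,y)=-S(x,y)S(y,x)-I(x,y)\,\partial_yS(x,y).
\end{equation}

Set $n=N-1$ and $K(x,y)=\sum_{k<n}\phi_k(x)\phi_k(y)$. Telescoping with \eqref{rec} gives
\begin{gather}
S=K+R,\qquad R(x,y)=\frac{\sqrt n}{1+\tau}\,\phi_n(x)\Phi_{n-1}(y),\label{SKR}\\
(x-y+s\partial_x)K(x,y)=w_y(x):=\sqrt n\,\big(\tau\phi_n(x)\phi_{n-1}(y)-\phi_{n-1}(x)\phi_n(y)\big).\label{CD}
\end{gather}
The latter is a form of the Christoffel--Darboux identity of Lee and Riser \cite{LR}.

\begin{lemma}\label{Lb}
For $x,y\in\Lambda_\delta$ and $|k-N|\le4$,
\[
|\phi_k(x)|\le CN^{-1/4},\qquad\Big|\int_y^x\phi_k\Big|\le CN^{-3/4},\qquad
\frac c\ell\le K(x,x)\le\sum_{j\le N}\phi_j(x)^2\le\frac C\ell .
\]
\end{lemma}

\begin{proof}
The function $\phi=\phi_k$ satisfies
\[
\tau\phi''-\beta x\phi'+V\phi=0,\qquad \beta=\frac{1-\tau}{1+\tau},\quad V=k+\frac\tau{1+\tau}-\frac{x^2}{(1+\tau)^2},
\]
and $V\ge cN$ on $\Lambda_{\delta/2}$. There the even function $\phi^2+\tau\phi'^2/V$ (Sonin's function) has derivative $(2\beta x/V-\tau V'/V^2)\phi'^2$, which is non-negative for $x\ge0$. Its integral over $\Lambda_{\delta/2}$ is $O(1)$, because $\|\phi\|_2\le1$ and $\|\phi'\|_2\le C\sqrt N$ by \eqref{bessel} and \eqref{rec}. So it is $O(N^{-1/2})$ on $\Lambda_\delta$.

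This gives the first bound. It also shows that $H=\beta x\phi-\tau\phi'$ is $O(N^{1/4})$ on $\Lambda_\delta$. The differential equation says $\phi=H'/(V+\beta)$, and an integration by parts gives the second bound.

Now take $t=1-4/(\delta N)$. The sum \eqref{mehler} is then bounded above and below by constant multiples of $1/\ell$ on $\Lambda_\delta$. As $t^{-N}\le C$, the upper bound follows. The probability distribution on $j$ proportional to $t^j\phi_j(x)^2$ has mean
\[
\frac{\tau^2t^2}{1-\tau^2t^2}+\frac{tx^2}{(1+\tau t)^2}\le\frac{\delta N}4+(1-\delta)N .
\]
By Markov's inequality it gives mass at least $\delta/2$ to $\{j<n\}$. This yields the lower bound.
\end{proof}

\subsection{The parities}
Let $a_1<\dots<a_{2r}$ and $B=\bigcup_i(a_{2i-1},a_{2i})$. We need the formula
\begin{equation}\label{spin}
\big|\E(-1)^{N_B}\big|=\big|\Pf[2I(a_i,a_j)]_{i,j=1}^{2r}\big| ,
\end{equation}
which is of a type familiar from annihilating Brownian motions \cite{TZ}. To derive it, let $f=1-2\cdot\mathbf 1_B$. The matrix $E=[\sgn(j-i)]_{i,j=1}^{2r}$ has determinant $1$ and inverse $[(-1)^{i+j}\sgn(j-i)]$. If $p$ of the $a_j$ lie to the left of $t'$, then $\sum_j(E^{-1})_{ij}\sgn(a_j-t')=(-1)^{i-p}\sgn(a_i-t')$. Summing against $\sgn(a_i-t)$ gives, almost everywhere,
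\[
\sgn(t'-t)\big(f(t)f(t')-1\big)=\sum_{i,j}(E^{-1})_{ij}\sgn(a_i-t)\sgn(a_j-t').
\]
So the matrix in \eqref{pf} is $\mathbb J+W^TE^{-1}W$, with $W_{ik}=\int\sgn(a_i-t)e_k(t)\,dt$. Its determinant equals $\det(E+W\mathbb J^{-1}W^T)=\det[2I(a_i,a_j)]$. This proves \eqref{spin}. The case $r=1$ shows that $|I|\le1/2$ everywhere.

\begin{proposition}\label{PI}
For distinct $x,y\in\Lambda_\delta$ we have $|I(x,y)|\le C\ell\,\big(|x-y|^{-1}+N^{-1/4}\big)$.
\end{proposition}

\begin{proof}
By \eqref{CD}, $K(t,y)=U'(t)/(t-y)$ with $U(t)=\int_y^tw_y-sK(t,y)$. On $\Lambda_\delta$, Lemma \ref{Lb} gives $|U|\le C(N^{-1/2}+s/\ell)\le C\ell$. It also shows that the integral of $R(\cdot,y)$ over any subinterval of $\Lambda_\delta$ is $O(1/N)$.

Off the diagonal, $\partial_xI=K+R$. An integration by parts therefore gives
\[
|I(x',y)-I(x,y)|\le C\ell/|x-y|
\]
whenever $x'\in\Lambda_\delta$ and $x$ lies between $y$ and $x'$. By antisymmetry the same holds in the second variable. Write $\Lambda_\delta=[-a,a]$ and $I_*=I(a,-a)$. Moving first $x$ to $a$ and then $y$ to $-a$, we obtain
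\begin{equation}\label{Istar}
|I(x,y)-I_*|\le C\ell/(x-y)\qquad(-a\le y<x\le a).
\end{equation}

To estimate $I_*$, put $b=N^{1/4}$ and $1/v=1/(1+\tau)+1/b^2$. We have $C_{2j}(0)=(-\tau)^j(2j-1)!!$ and $\E\,C_{2j}(\sqrt v\,\xi)=(v-\tau)^j(2j-1)!!$. Integration by parts then gives
\[
\int_0^\infty I(x,0)\,\frac x{b^2}e^{-x^2/2b^2}dx=-\frac12+\frac{\sqrt v}2\sum_{j<N/2}\binom{2j}j\Big(-\frac{\tau(v-\tau)}4\Big)^j .
\]
By \eqref{Istar} and $|I|\le1/2$, the left side is $I_*+O(\ell/b+e^{-c\sqrt N})$. On the right, $0\le v-\tau\le1-1/(2b^2)$. The series is alternating with decreasing terms, so completing it changes the value by $O(e^{-\sqrt N/4})$. The right side then becomes $-\frac12+\frac12(1+s/b^2)^{-1/2}=O(s/b^2)$. Hence $I_*=O(\ell/b)$.
\end{proof}

\subsection{The covariance matrix}

\begin{proposition}\label{Pvar}
For the intervals of Theorem \ref{T2}, $\lambda\ge c(\log L+\kappa L)-C$.
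\end{proposition}

\begin{proof}
The function $I^2$ is continuous across the diagonal, and $\partial_yI=-S(y,x)+\delta_0(x-y)$, where $\delta_0$ is the Dirac mass. So \eqref{rho} can be written, in the sense of distributions, as
\[
\rho^T(x,y)=-2S(x,y)S(y,x)+S(x,x)\delta_0(x-y)-\tfrac12\partial_x\partial_y\big(I(x,y)^2\big).
\]
Integrating over a rectangle and using $|I|\le1/2$, we find
\[
\Sigma_{ij}=2\int_{B_i\cap B_j}S(x,x)\,dx-2\int_{B_i}\int_{B_j}S(x,y)S(y,x)\,dy\,dx+O(1).
\]
On $L^2(\Lambda_\delta)$ the operator $R$ has rank one and norm $O(1)$, by Lemma \ref{Lb}. The operator $K$ has norm at most $1$, by \eqref{bessel}. So replacing $S$ by $K$ costs $O(1)$. Let $\theta$ be a Euclidean unit vector and $h=\sum_j\theta_j\mathbf 1_{B_j}$. Then
\begin{equation}\label{quad}
\theta^T\Sigma\theta=2\int h(x)^2\mathcal D(x)\,dx+\mathcal E+O(1),
\end{equation}
where
\[
\mathcal D(x)=K(x,x)-\int_\R K(x,y)^2dy,\qquad \mathcal E=\iint_{\R^2}\big(h(x)-h(y)\big)^2K(x,y)^2dx\,dy .
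\]

\emph{The term $\kappa L$.} Fix $x$. Put $f=K(\cdot,x)$ and $g=f-\frac s2f''$. By Cauchy--Schwarz, \eqref{bessel} and the inequality $(1+t)e^{-t}\le1$,
\[
\langle f,g\rangle^2\le K(x,x)\sum_k\langle g,\phi_k\rangle^2\le K(x,x)\langle f,g\rangle .
\]
That is, $\|f\|_2^2+\frac s2\|f'\|_2^2\le K(x,x)$. Moreover $K(x,x)^2=f(x)^2\le\|f\|_2\|f'\|_2$. Together these give
\[
\mathcal D(x)\ge\tfrac s2\|f'\|_2^2\ge\tfrac s2K(x,x)^3 .
\]
By Lemma \ref{Lb}, the first term of \eqref{quad} is at least $c\kappa L$. For any fixed $\epsilon>0$, this proves the proposition when $N(1-\tau)\ge\epsilon$, since then $\kappa\ge\epsilon/(1+\epsilon)$.

\emph{The term $\log L$.} Let $N(1-\tau)<\epsilon$, with $\epsilon$ small. The constants below do not depend on $\epsilon$. Now $\ell$ is of order $N^{-1/2}$, and we apply Lemma \ref{Lb} on $\Lambda_{\delta/2}$. By \eqref{rec} and Cauchy--Schwarz, $\partial_x^jK=O(N^{(j+1)/2})$ for $j=1,2$. So \eqref{CD} and its derivative at $x=y$ give
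\[
(x-y)K(x,y)=w_y(x)+O(\epsilon),\qquad w_y'(y)=K(y,y)+O(\epsilon\sqrt N)\ge c\sqrt N .
\]
The second relation bounds the Wronskian of $\phi_n$ and $\phi_{n-1}$ away from zero. The bounded matrix
\[
\mathcal M(x)=\begin{pmatrix}N^{1/4}\phi_n(x)&N^{1/4}\phi_{n-1}(x)\\N^{-1/4}\phi_n'(x)&N^{-1/4}\phi_{n-1}'(x)\end{pmatrix}
\]
therefore has a bounded inverse. It maps the vector $\sqrt n\,N^{-1/4}(\tau\phi_{n-1}(y),-\phi_n(y))^T$ to $(w_y(x),N^{-1/2}w_y'(x))^T$. The former vector has length at least $c$, because the first row of $\mathcal M(y)$ does. Thus $|w_y|+N^{-1/2}|w_y'|\ge c$.

Since also $w_y'=O(\sqrt N)$ and $w_y''=O(N)$, the integral of $w_y^2$ over any interval of length $\ell$ in $\Lambda_{\delta/2}$ is at least $c\ell$. Fix $\epsilon$ so small that the same holds for $(x-y)^2K(x,y)^2$. Let $U,U'\subset\Lambda_{\delta/2}$ be disjoint intervals of length at least $p\ell$, at distance at most $p'\ell$. Dividing one of them into pieces of length $\ell$, we get
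\[
\int_U\int_{U'}K^2\ge c\sum_{1\le i\le p}\int_0^p\frac{dt}{(p'+i+t)^2}\ge c\Big(\log\frac p{p'+1}-1\Big).
\]

Order the $B_j$ from left to right. Suppose the interval of length $\sqrt L\,\ell$ just to the left of $B_j$ meets no $B_i$, as is the case for $j=1$. This interval lies in $\Lambda_{\delta/2}$, so $\mathcal E\ge c\,\theta_j^2\log L$. Otherwise $B_{j-1}$ is within distance $\sqrt L\,\ell$ of $B_j$, and $\mathcal E\ge c(\theta_j-\theta_{j-1})^2\log L$. By induction, $|\theta_j|\le j\sqrt{\mathcal E/(c\log L)}$ for every $j$. As $\theta$ is a unit vector, $\mathcal E\ge c\,d^{-3}\log L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $L_0$ large, the bound on $\lambda$ follows from Proposition \ref{Pvar} when $N$ is even. When $N$ is odd, apply that proposition at size $N+1$ and use \eqref{odd}.

By \eqref{inv}, the bound on $\varpi$ follows if $|\eta_T|\le CL^{-1/2}$ for all $T\ne\emptyset$. Let $N$ be even. Up to finitely many points, $\bigcup_{j\in T}B_j$ is a set $B$ as in \eqref{spin}, with $r\le d$ and $a_j-a_1\ge L\ell$ for all $j>1$. Expand the Pfaffian along its first row. Proposition \ref{PI} and $|I|\le1/2$ give
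\[
|\eta_T|\le C(L^{-1}+\ell N^{-1/4})\le CL^{-1/2},
\]
where we used $L\le4\sqrt N/\ell$ and $\ell\le\sqrt2$.

For odd $N$, the Pfaffian of skew products is bordered by the column $\int fe_j$ \cite{Si}. This amounts to adjoining a unit point mass at $+\infty$ as a last function $e_N$. To restore skew-orthonormality, put $e_{N-1}=\phi_{N-1}/\int\phi_{N-1}$, and replace $\phi_k$ by $\phi_k-e_{N-1}\int\phi_k$ in $e_k$ for even $k<N-1$. Then \eqref{pf} holds with $N+1$ rows. The derivation of \eqref{spin} is unchanged, with $I$ replaced by
\[
I_{N-1}(x,y)-\Psi(x)I_{N-1}(\infty,y)+\Psi(y)I_{N-1}(\infty,x),\qquad\Psi=\frac{\Phi_{N-1}}{\Phi_{N-1}(\infty)} .
\]
Here $I_{N-1}$ is the kernel at the even size $N-1$. For even $k\ge2$,
\[
\int\phi_k=\frac{\sqrt{2\pi(1+\tau)}\,(k-1)!!}{(\sqrt{2\pi}\,k!)^{1/2}}\ge ck^{-1/4}.
\]
So Lemma \ref{Lb} gives $|\Psi|\le CN^{-1/2}\le CL^{-1/2}$ on $\Lambda_\delta$. The bound on $\eta_T$ follows as before, using the estimates at size $N-1$ with $\delta/2$ in place of $\delta$.

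This proves \eqref{two}. Combining it with Theorem \ref{T1} and $\log L+\kappa L\le2L$ gives \eqref{plain}.
\end{proof}

\section{Discussion}

The condition $L\to\infty$ cannot be weakened. By \eqref{quad}, Lemma \ref{Lb} and \eqref{odd}, we have $\lambda\le C(1+L)$. So for bulk intervals, $\lambda$ diverges exactly when $L$ does.

In both regimes of \cite{Fo}, and in all regimes between them, $\kappa$ is bounded below and the error in \eqref{plain} is $O(L^{-1/2})$. For bulk intervals of length proportional to $\sqrt N$, this is $O(N^{-1/4})$ at fixed $\tau<1$ and $O(N^{-1/2})$ at $\tau=1-\alpha^2/N$.

At $\tau=1$ the error is $O((\log L)^{-1/2})$, uniformly in $N$. Take intervals near the origin with endpoints fixed multiples of $\ell$, and let $N\to\infty$. The counts converge, with their moments, to those of the bulk scaled GOE. So \eqref{plain} holds for that process too. The case $d=1$ is the LCLT expected in \cite{FL}, obtained here without the unproved unimodality property suggested there.

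The proof of Theorem \ref{T1} uses only that $\mu$ and $\nu$ are positive measures with finite moments. The theorem therefore holds for every eigenvalue law of the form \eqref{Z} with such weights. Theorem \ref{T2}, by contrast, depends on the Hermite structure and on staying away from the spectral edges. For intervals with an endpoint near an edge, \eqref{main} still applies, but we have not estimated $\lambda$ or $\varpi$ there.

\begin{thebibliography}{99}
\bibitem{ABL} G.~Akemann, S.-S.~Byun and Y.-W.~Lee, \emph{The probability of almost all eigenvalues being real for the elliptic real Ginibre ensemble}, arXiv:2503.18310.
\bibitem{BS} A.~Borodin and C.D.~Sinclair, \emph{The Ginibre ensemble of real random matrices and its scaling limits}, Comm. Math. Phys. \textbf{291} (2009), 177--224.
\bibitem{BJLS} S.-S.~Byun, J.~Jalowy, Y.-W.~Lee and G.~Schehr, \emph{Moderate-to-large deviation asymptotics for real eigenvalues of the elliptic Ginibre matrices}, arXiv:2511.09191.
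\bibitem{BKLL} S.-S.~Byun, N.-G.~Kang, J.O.~Lee and J.~Lee, \emph{Real eigenvalues of elliptic random matrices}, arXiv:2105.11110.
\bibitem{BL} S.-S.~Byun and Y.-W.~Lee, \emph{Disc counting statistics of the real Ginibre ensemble}, arXiv:2608.23156.
\bibitem{BMS} S.-S.~Byun, L.~Molag and N.~Simm, \emph{Large deviations and fluctuations of real eigenvalues of elliptic random matrices}, arXiv:2305.02753.
\bibitem{FS} W.~FitzGerald and N.~Simm, \emph{Fluctuations and correlations for products of real asymmetric random matrices}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{59} (2023).
\bibitem{Fo} P.J.~Forrester, \emph{Local central limit theorem for real eigenvalue fluctuations of elliptic GinOE matrices}, arXiv:2305.09124.
\bibitem{FL} P.J.~Forrester and J.L.~Lebowitz, \emph{Local central limit theorem for determinantal point processes}, arXiv:1311.7126.
\bibitem{FN08} P.J.~Forrester and T.~Nagao, \emph{Skew orthogonal polynomials and the partly symmetric real Ginibre ensemble}, J. Phys. A \textbf{41} (2008), 375003.
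\bibitem{HL} O.J.~Heilmann and E.H.~Lieb, \emph{Theory of monomer-dimer systems}, Comm. Math. Phys. \textbf{25} (1972), 190--232.
\bibitem{LPRS} J.L.~Lebowitz, B.~Pittel, D.~Ruelle and E.R.~Speer, \emph{Central limit theorems, Lee--Yang zeros, and graph-counting polynomials}, J. Combin. Theory Ser. A \textbf{141} (2016), 147--183.
\bibitem{LR} S.-Y.~Lee and R.~Riser, \emph{Fine asymptotic behavior for eigenvalues of random normal matrices: ellipse case}, J. Math. Phys. \textbf{57} (2016), 023302.
\bibitem{LS} N.~Lehmann and H.-J.~Sommers, \emph{Eigenvalue statistics of random real matrices}, Phys. Rev. Lett. \textbf{67} (1991), 941--944.
\bibitem{MS} M.~Michelen and J.~Sahasrabudhe, \emph{Central limit theorems and the geometry of polynomials}, arXiv:1908.09020.
\bibitem{Pu} K.~Purbhoo, \emph{Total nonnegativity and stable polynomials}, arXiv:1611.07548.
\bibitem{Si} C.D.~Sinclair, \emph{Averages over Ginibre's ensemble of random real matrices}, Int. Math. Res. Not. (2007), rnm015.
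\bibitem{TZ} R.~Tribe and O.~Zaboronski, \emph{Pfaffian formulae for one dimensional coalescing and annihilating systems}, Electron. J. Probab. \textbf{16} (2011), 2080--2103.
\end{thebibliography}

\end{document}
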